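# A Short Convergence Proof for the SPAR-MultiPeriod Algorithm with Local Sample Slopes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the main convergence theorem for the SPAR-MultiPeriod algorithm of Nascimento and Powell, which learns concave, piecewise linear value functions on a finite state space by pure exploitation. The theorem states that the slopes beside every state visited infinitely often converge almost surely to the optimal slopes. Its original formulation leaves the assumptions on the dynamic programming operator unspecified. We keep the original stepsize conditions and assume that the sample slopes are *local*: they are continuous in the next period's approximation and depend on it only through the two slopes beside the next decision. Locality formalizes the original description of the algorithm and holds in both original applications. A three-period example shows that the theorem is false if locality is simply omitted. The proof consists of a clipping argument and one scalar inequality.**

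## I. Introduction

We study the concave single asset acquisition problems of Nascimento and Powell [1]. A scalar asset level is controlled over a finite horizon, while an exogenous Markov process of unknown distribution drives prices and demands. The optimal value functions are concave and piecewise linear in the asset level, so optimal decisions are determined by vectors of slopes.

The SPAR-MultiPeriod algorithm of [1] estimates these slopes without exploring. It acts greedily, updates the two slopes beside the level it reaches, and restores concavity by a projection. It extends the SPAR algorithm [2] and uses a variant of the leveling projection [3]. The main theorem of [1] says that the slopes updated infinitely often converge to their optimal values, and eventually lie between deterministic bounds $L^k$ and $U^k$ for every $k$.

The proof summarized in [1] follows the bounding technique of [4], [5]. Inside a backward induction on time, it runs an induction on $k$ with an auxiliary bounding process and an auxiliary noise process for each side. This treats only some of the states, and a second argument about the projection reaches the others. Journal treatments cover the lagged acquisition problem [6] and, given a technical condition, storage problems [7]. Jiang and Powell [8] adapt the technique to monotone value functions when all states are explored. Recent work on pure exploitation [9] concerns linear function approximation. We know of no simpler proof for the algorithm of [1] than those in this line of work.

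Our contribution is a direct proof, based on two observations.

1. If the slopes converge where they are updated, the approximation can be clipped into one that converges *everywhere*, without changing the sample slopes.
2. If the projection raises a slope, it sets it equal to a slope further right that has just been updated. When the slopes are treated from right to left, that one is already under control.

The proof needs no induction on $k$ involving the iterates, no auxiliary bounding processes, and no classification of states by the action of the projection. It uses neither boundedness of the iterates nor convergence of $L^k$ and $U^k$. Its only external ingredient is that an $L^2$-bounded martingale converges almost surely.

Several devices are borrowed. Backward induction on time, and passing bounds along the asset levels, appear in [1]. Freezing the target at the optimal value function is an idea of Szepesvári and Littman [10]. Absorbing noise into the tail of a series is the perturbed state method of stochastic approximation [11]. Proposition 1 uses an elementary case of Danskin's envelope argument [12].

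The hypotheses need comment. The statement in [1] rests on unlisted assumptions about the dynamic programming operator. It is false if these are read as only the customary ones, order preservation and nonexpansiveness, so some further hypothesis is unavoidable. The introduction of [1] describes the update as using the slopes to the left and right of the current decision. We make this precise, call it locality, and verify it for both applications in [1]. Under locality we prove convergence at all the states covered by the original theorem. The bounds $L^k$ and $U^k$ follow when the operator preserves order. The proof also works if locality is replaced by the comparison that the sketch in [1] uses tacitly.

Section II sets up the model, and section III checks locality in the applications. Section IV recalls the algorithm. Section V contains the proof, which does not depend on section III. Section VI gives the counterexample, and section VII concludes.

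## II. The Problem Class

The periods are $t=0,\dots,T$ and the discount factor is $\gamma>0$. The post-decision state $S_t^x=(W_t^x,R_t^x)$ lies in the finite set $\mathcal S_t=\mathcal W_t\times\{0,\dots,B_t\}$. Given the past, the new information $\hat W_{t+1}$ has a finitely supported law that depends only on $W_t^x$. From $s=(w,r)$, the outcome $\hat W_{t+1}=\omega$ leads to the pre-decision state
$$f(s,\omega)=(f_1(w,\omega),f_2(r,\omega)),$$
whose first component determines $W_{t+1}^x$. There are finitely many pre-decision states.

In a pre-decision state $S$, a decision $x$ is chosen from a bounded convex set $\mathcal X(S)$. It earns $C_t(S,x)$, which is affine in $x$, and leads to the asset level $g(S)+A\cdot x\in[0,B_t]$. Both $g$ and $A$ are integer. The optimal value functions are given by $V_T^*=0$ and
$$V_{t}^*(s)=\mathbb E\Big[\max_{x\in\mathcal X(S_{t+1})}\big\{C_{t+1}(S_{t+1},x)+\gamma V_{t+1}^*(S_{t+1}^x)\big\}\,\Big|\,S_t^x=s\Big].\tag{1}$$

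Slopes are indexed by $\bar{\mathcal S}_t=\mathcal W_t\times\{1,\dots,B_t\}$. The slopes beside a state $s=(w,r)$ are those indexed by
$$J(s)=\{(w,r),(w,r+1)\}\cap\bar{\mathcal S}_t .$$
For $t<T$, let $\mathcal C_t$ be the set of real vectors on $\bar{\mathcal S}_t$ that are nonincreasing in the asset level, and let $\mathcal C_T=\{0\}$. The defining property of the class is that $V_t^*(w,\cdot)$ is concave and piecewise linear with integer break points. Its slopes $v_t^*(w,r)=V_t^*(w,r)-V_t^*(w,r-1)$ therefore form a vector in $\mathcal C_t$.

For $v\in\mathcal C_t$, let $V[v](w,\cdot)$ be the continuous function that vanishes at $0$ and has slope $v(w,i)$ on $[i-1,i]$. Put
$$F_t(S,v,x)=C_t(S,x)+\gamma V[v](w,g(S)+A\cdot x),$$
where $w$ is the post-decision information determined by $S$. The optimal decisions are the maximizers of $F_t(S,v_t^*,\cdot)$. As in [1], integrality need not be imposed: the maximum of $F_t(S,v,\cdot)$ over $\mathcal X(S)$ is assumed to be attained at an integer point. We call such a point *greedy for* $(S,v)$.

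**Lemma 1:** Let $x$ be greedy for $(S,v)$ and lead to the state $s'$. If $u\in\mathcal C_t$ agrees with $v$ on $J(s')$, then $x$ is greedy for $(S,u)$.

*Proof:* Near $x$, the functions $F_t(S,u,\cdot)$ and $F_t(S,v,\cdot)$ differ by a constant. Thus $x$ is a local maximizer of the concave function $F_t(S,u,\cdot)$, and hence a global one. ∎

Each problem comes with *sample slopes* $\hat G_{t+1}(s,\omega,v)$, written $\hat G_{t+1}(f(s,\omega),v)$ in [1]. They satisfy
$$v_t^*(s)=\mathbb E\big[\hat G_{t+1}(s,\hat W_{t+1},v_{t+1}^*)\mid W_t^x=w\big],\qquad s=(w,r)\in\bar{\mathcal S}_t.\tag{2}$$
By (1), one choice with this property is the *marginal value*
$$\hat G_{t+1}((w,r),\omega,v)=\Phi(r,v)-\Phi(r-1,v),\qquad v\in\mathcal C_{t+1},\tag{3}$$
where $\Phi(r,v)=\max_x F_{t+1}(f((w,r),\omega),v,x)$. Our theorems allow any choice that satisfies (2) and the following definition.

**Definition:** The sample slopes are *local* if, for each $t<T$, they are continuous in $v\in\mathcal C_{t+1}$ and have the following property. Let $s\in\mathcal S_t$, and let a decision that is greedy for $(f(s,\omega),v)$ lead to $s'$. If $u\in\mathcal C_{t+1}$ agrees with $v$ on $J(s')$, then
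$$\hat G_{t+1}(\sigma,\omega,u)=\hat G_{t+1}(\sigma,\omega,v)\qquad\text{for all }\sigma\in J(s).\tag{4}$$

This holds trivially for $t=T-1$, since $\mathcal C_T=\{0\}$.

## III. Applications

Locality can be checked by inspection with the next criterion. We write $v+\eta$ for the result of adding the scalar $\eta$ to every slope.

**Proposition 1:** Suppose the sample slopes are the marginal values (3). Suppose also that, for some constant $c<2\gamma$,
$$|\hat G_{t+1}(s,\omega,v+\eta)-\hat G_{t+1}(s,\omega,v)|\le c|\eta|$$
for all $t<T-1$, all $s,\omega,\eta$ and all $v\in\mathcal C_{t+1}$. Then the sample slopes are local.

*Proof:* Fix $t,w,\omega$. The function $\Phi(r,\cdot)$ is a maximum of finitely many affine functions, one per integer decision, so it is continuous. Replacing $v$ by $v+\eta$ adds $\gamma\eta y$ to the value of a decision that reaches level $y$. The left and right derivatives of $\Phi(r,v+\eta)$ at $\eta=0$ are therefore $\gamma y^-(r)$ and $\gamma y^+(r)$, where $y^-(r)$ and $y^+(r)$ are the smallest and largest levels reached by greedy decisions. These are integers, so the hypothesis gives $|y^\pm(r)-y^\pm(r-1)|\le1$.

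Let a greedy decision at $r$ reach level $y$, and let $r'\in\{0,\dots,B_t\}$ satisfy $|r'-r|\le1$. Then $y^-(r')\le y+1$ and $y^+(r')\ge y-1$. Since the maximizers form a convex set, $\Phi(r',v)$ is attained at a level in $[y-1,y+1]$.

If $u$ agrees with $v$ beside $y$, Lemma 1 shows that the same reasoning applies to $\Phi(r',u)$. At levels in $[y-1,y+1]$, the difference $V[u]-V[v]$ is constant. Hence $\Phi(r',u)-\Phi(r',v)$ does not depend on $r'$, which gives (4). ∎

Below, $\nu(j)$ stands for $\gamma v(W_{t+1}^x,j)$, and $a^+=\max(a,0)$.

### A. Forward Contracts

A buyer who holds $r$ contracts may purchase up to $M$ more at price $P$. Thus
$$\Phi(r,v)=\sum_{j=1}^r\nu(j)+\sum_{j=r+1}^{r+M}(\nu(j)-P)^+,$$
and the marginal value is
$$\max\{\min(P,\nu(r)),\ \nu(r+M)\}.$$
For $\gamma=1$ this is the formula of [1]. Maxima and minima are nonexpansive, so Proposition 1 applies with $c=\gamma$.

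### B. Inventory System

After a loss $\hat R\ge0$, the stock is $R=(r-\hat R)^+$. The manager sells up to $\min(D,R)$ units at price $P^s$ and buys up to $M\ge1$ units at price $P^r<P^s$. Selling as much as possible leaves $q=(R-D)^+$ units. Further units are obtained most cheaply by purchasing first and forgoing sales second, so
$$\Phi(r,v)=P^s(R-q)+\sum_{j=1}^{q}\nu(j)+\sum_{j=q+1}^{q+M}(\nu(j)-P^r)^++\sum_{j=q+M+1}^{R+M}(\nu(j)-P^s)^+ .$$
The marginal value is
$$\begin{cases}0,&R=0,\\ \max\{P^s,\ \nu(R+M)\},&1\le R\le D,\\ \max\{\min(P^r,\nu(q)),\ \min(P^s,\nu(q+M)),\ \nu(R+M)\},&R>D.\end{cases}$$
Proposition 1 again applies with $c=\gamma$.

The formula printed in [1] for $\gamma=1$ agrees with this one except at $R=0$, where it gives $\max\{P^s,\nu(M)\}$. That variant is also local. This case arises only when the actual stock is zero, so the greedy level $y$ is at most $M$. If $y=M$, then $\nu(M)$ is a slope beside $y$. Otherwise $\nu(M)\le\nu(y+1)\le P^r$, and the sample slope is $P^s$ for both vectors in (4). When losses can occur, concavity of $V_t^*$ and identity (2) remain hypotheses on the instance, as they are throughout the class.

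All these max–min formulas make sense for arbitrary vectors $v$ and are nondecreasing in $v$.

## IV. The SPAR-MultiPeriod Algorithm

Figure 1 states the algorithm of [1] in our notation.

> **STEP 0:** Choose $\bar v_t^0\in\mathcal C_t$ for each $t$. Set $\bar v_T^n=0$ for all $n$, and set $n=1$.
>
> **STEP 1:** Choose an initial state $S_0^n$.
>
> **STEP 2:** For $t=0,\dots,T$:
>
> - **2a:** Take a decision $x_t^n$ that is greedy for $(S_t^n,\bar v_t^{n-1})$. Call the resulting state $S_t^{x,n}$ and put $J_t^n=J(S_t^{x,n})$. If $t=T$, go to STEP 3.
> - **2b:** Draw $\hat W_{t+1}^n$ and set $S_{t+1}^n=f(S_t^{x,n},\hat W_{t+1}^n)$.
> - **2c:** For $s\in J_t^n$, compute $\hat v_{t+1}^n(s)=\hat G_{t+1}(s,\hat W_{t+1}^n,\bar v_{t+1}^{n-1})$.
> - **2d:** Set $z_t^n=(1-\alpha_t^n)\bar v_t^{n-1}+\alpha_t^n\hat v_{t+1}^n$ on $J_t^n$, and $z_t^n=\bar v_t^{n-1}$ elsewhere.
> - **2e:** Set $\bar v_t^n=\Pi_{\mathcal C}(z_t^n)$.
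>
> **STEP 3:** Replace $n$ by $n+1$ and return to STEP 1.

*Fig. 1. The algorithm of Nascimento and Powell.*

Let $S_t^{x,n}=(w,r)$. The projection $\Pi_{\mathcal C}$ acts in two stages.

1. If $0<r<B_t$ and $z_t^n(w,r)<z_t^n(w,r+1)$, both entries are replaced by their average.
2. Each entry $(w,i)$ with $i<r$ is raised to the new entry at $(w,r)$ if it is smaller. Each entry $(w,i)$ with $i>r+1$ is lowered to the new entry at $(w,r+1)$ if it is larger.

The result lies in $\mathcal C_t$. We use just one other property, which can be read off from the two stages.

**(P)** If $\bar v_t^n(w,i)>z_t^n(w,i)$, then $\bar v_t^n(w,i)=\bar v_t^n(w,j)$ for some $(w,j)\in J_t^n$ with $j>i$. If $\bar v_t^n(w,i)<z_t^n(w,i)$, the same holds with $j<i$.

Let $\mathcal F_t^n$ be the history just before $\hat W_{t+1}^n$ is drawn. Given $\mathcal F_t^n$, this draw has the law prescribed by the model. The stepsizes $\alpha_t^n\in[0,1]$ are $\mathcal F_t^n$-measurable. As in [1], there is a constant $\bar B$ such that, almost surely,
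$$\sum_n(\alpha_t^n)^2\le\bar B\qquad\text{and}\qquad\sum_n\alpha_t^n1_{\{S_t^{x,n}=s\}}=\infty\tag{5}$$
for every accumulation point $s$ of $\{S_t^{x,n}\}_n$, that is, every state visited infinitely often.

## V. Convergence Analysis

Let $\bar{\mathcal S}_t^*$ be the union of the sets $J(s)$ over all accumulation points $s$ of $\{S_t^{x,n}\}_n$. It contains every slope index covered by [1, Theorem 1], and includes those beside the boundary levels $0$ and $B_t$ when these are visited infinitely often. Since $\mathcal S_t$ is finite, $J_t^n\subseteq\bar{\mathcal S}_t^*$ for all large $n$.

To state the whole theorem, we recall the operator and bounds of [1]. Put $(Hv)_T=0$ and, for $t<T$ and $s=(w,r)\in\bar{\mathcal S}_t$,
$$(Hv)_t(s)=\mathbb E\big[\hat G_{t+1}(s,\hat W_{t+1},v_{t+1})\mid W_t^x=w\big].$$
By (2), $Hv^*=v^*$. Given $B>0$, let $L_t^0=v_t^*-2B$ and $U_t^0=v_t^*+2B$ for $t<T$, let $L_T^0=U_T^0=0$, and define
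$$L^{k+1}=\tfrac12(L^k+HL^k),\qquad U^{k+1}=\tfrac12(U^k+HU^k).$$

**Theorem 1:** Consider a problem in the class of section II with local sample slopes, and stepsizes that satisfy (5). Almost surely, for $t=0,\dots,T$,
$$\bar v_t^n(s)\to v_t^*(s)\qquad\text{for all }s\in\bar{\mathcal S}_t^*.\tag{6}$$
If $H$ preserves the componentwise order, then almost surely, for every $k\ge0$ and every $t$, there is also an integer $N_t^{*,k}$ such that
$$L_t^k(s)\le\bar v_t^{n-1}(s)\le U_t^k(s)\qquad\text{for all }n\ge N_t^{*,k},\ s\in\bar{\mathcal S}_t^*.\tag{7}$$

*Proof:* We prove (6) by backward induction on $t$. At $t=T$ both sides are zero. Let $t<T$ and assume (6) at $t+1$.

*Part 1: the sample slopes.* Let $\rho_n$ be the largest value of $|\bar v_{t+1}^{n-1}-v_{t+1}^*|$ on $J_{t+1}^n$. By the induction hypothesis, $\rho_n\to0$ almost surely. Clip the approximation componentwise:
$$u_{t+1}^n=\max\big\{v_{t+1}^*-\rho_n,\ \min\{\bar v_{t+1}^{n-1},\ v_{t+1}^*+\rho_n\}\big\}.\tag{8}$$
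Maxima and minima of nonincreasing vectors are nonincreasing, so $u_{t+1}^n\in\mathcal C_{t+1}$. This vector agrees with $\bar v_{t+1}^{n-1}$ on $J_{t+1}^n$ and converges to $v_{t+1}^*$ in every component.

By locality, $\hat v_{t+1}^n(s)=\hat G_{t+1}(s,\hat W_{t+1}^n,u_{t+1}^n)$ for $s\in J_t^n$. For these $s$ we therefore have
$$\hat v_{t+1}^n(s)=v_t^*(s)+\xi_n(s)+\delta_n(s),\tag{9}$$
where
$$\begin{aligned}\xi_n(s)&=\hat G_{t+1}(s,\hat W_{t+1}^n,v_{t+1}^*)-v_t^*(s),\\ \delta_n(s)&=\hat G_{t+1}(s,\hat W_{t+1}^n,u_{t+1}^n)-\hat G_{t+1}(s,\hat W_{t+1}^n,v_{t+1}^*).\end{aligned}$$
Set both terms to zero when $s\notin J_t^n$. There are finitely many outcomes, so $\xi_n(s)$ is uniformly bounded, and continuity gives $\delta_n(s)\to0$ almost surely. By (2), $\mathbb E[\xi_n(s)\mid\mathcal F_t^n]=0$.

*Part 2: the update and the projection.* For each $s\in\bar{\mathcal S}_t$, the partial sums of $\sum_n\alpha_t^n\xi_n(s)$ form a martingale, which is bounded in $L^2$ by (5). These series thus converge almost surely. Fix a sample path on which they all converge, all $\delta_n(s)$ tend to zero, and (5) holds.

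We claim that $\limsup_n\bar v_t^n(s)\le v_t^*(s)$ for every $s=(w,i)\in\bar{\mathcal S}_t^*$. Working from right to left, we may assume this for all $(w,j)\in\bar{\mathcal S}_t^*$ with $j>i$. Write
$$e_n=\bar v_t^n(s)-v_t^*(s),\qquad a_n=\alpha_t^n1_{\{s\in J_t^n\}},\qquad \xi_n=\xi_n(s).$$
By (5), $\sum_n a_n=\infty$.

Fix $\varepsilon>0$ and let $n$ be large. If the projection raises the slope at $s$, then (P) provides $(w,j)\in J_t^n\subseteq\bar{\mathcal S}_t^*$ with $j>i$ and
$$\bar v_t^n(s)=\bar v_t^n(w,j)\le v_t^*(w,j)+\varepsilon\le v_t^*(s)+\varepsilon,$$
where the last inequality holds because $v_t^*\in\mathcal C_t$. Otherwise $\bar v_t^n(s)\le z_t^n(s)$. With (9), the two cases give
$$e_n\le\max\{\varepsilon,\ (1-a_n)e_{n-1}+a_n(\xi_n+\varepsilon)\}\qquad\text{for all large }n.\tag{10}$$

Let $\tau_n=\sum_{m>n}a_m\xi_m$, which tends to zero, and let $d_n=e_n+\tau_n-2\varepsilon$. Since $\tau_{n-1}=a_n\xi_n+\tau_n$, inequality (10) becomes
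$$d_n\le\max\{\tau_n-\varepsilon,\ (1-a_n)d_{n-1}+a_n(\tau_{n-1}-\varepsilon)\}.$$
Hence $d_n^+\le(1-a_n)d_{n-1}^+$ for all large $n$. Because $\sum_n a_n=\infty$, it follows that $d_n^+\to0$, so $\limsup_n e_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, the claim holds.

The same argument applied to $-e_n$, from left to right and with the second half of (P), gives $\liminf_n e_n\ge0$. This completes the induction and proves (6).

Finally, suppose that $H$ preserves order. If $U^k\ge v^*$, then $HU^k\ge v^*$, and so $U^{k+1}-v^*\ge\frac12(U^k-v^*)$. Thus $U_t^k\ge v_t^*+2^{1-k}B$ for all $k$ and all $t<T$. Likewise $L_t^k\le v_t^*-2^{1-k}B$. Therefore (6) implies (7) for $t<T$. At $t=T$ all terms in (7) are zero. ∎

**Remark:** Locality enters only in Part 1, and it can be replaced by the premises of the original argument. The sketch in [1] takes the sample slopes to be uniformly bounded and $L^k,U^k$ to converge to $v^*$. Its inequality (8) compares the iterates with a process driven by $HL^k$. That step and its mirror image tacitly use that, almost surely, for every $k$ and $t<T$,
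$$(HL^k)_t\le(H\bar v^{n-1})_t\le(HU^k)_t\quad\text{on }J_t^n\text{ for all large }n.\tag{11}$$
Assume these properties instead of locality. Then $HL^k=2L^{k+1}-L^k\to v^*$, and likewise $HU^k\to v^*$. For $s\in J_t^n$, take
$$\xi_n(s)=\hat v_{t+1}^n(s)-(H\bar v^{n-1})_t(s),\qquad\delta_n(s)=(H\bar v^{n-1})_t(s)-v_t^*(s)$$
in (9). The first is a bounded martingale difference, and the second tends to zero by (11). Part 2 now applies unchanged, so both conclusions of Theorem 1 hold in this setting too. We believe the technical condition of [7] to be of type (11), but we have not checked its exact form and do not rely on it.

The optimality of the limiting decisions, which is [1, Theorem 2], follows from the same clipped vectors.

**Theorem 2:** On every sample path where (6) holds at period $t$, the decision $x_t^n$ maximizes $F_t(S_t^n,v_t^*,\cdot)$ over $\mathcal X(S_t^n)$ for all large $n$. In particular, under locality and (5), almost surely every accumulation point of $\{(S_t^n,x_t^n)\}_n$ consists of a state and an optimal decision for it.

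*Proof:* There are finitely many pairs of a state and an integer decision. It is thus enough to consider a pair $(S,x)$ that equals $(S_t^n,x_t^n)$ for infinitely many $n$. Define $u_t^n$ as in (8), with $t$ in place of $t+1$. For these $n$, Lemma 1 gives
$$F_t(S,u_t^n,x)\ge F_t(S,u_t^n,x')\qquad\text{for all }x'\in\mathcal X(S).$$
By (6), $u_t^n\to v_t^*$, and the inequality passes to the limit. ∎

## VI. A Counterexample Without Locality

Take $T=2$, $\gamma=\frac12$ and no randomness, so that the information state only records the period. Let $f_2(r,\omega)=r$, $g(S_t)=2R_t$, $A=1$ and $R_0=0$. At $t=0$, choose $x\in[1,2]$ with contribution $C_0=-\frac38x$. Afterwards the only decision is $x=0$, with $C_1=0$ and $C_2=R_2$. Take $(B_0,B_1,B_2)=(2,4,8)$.

Then $V_1^*(r)=r$ and $V_0^*(r)=\frac12V_1^*(2r)=r$. The problem belongs to the class, and all optimal slopes at $t=0,1$ equal $1$. The unique optimal first decision is $x=2$. The marginal values are
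$$\hat G_2\equiv1,\qquad\hat G_1(r,v)=\tfrac12\big(v(2r-1)+v(2r)\big).$$
Thus $H$ preserves order and concavity, is nonexpansive in the maximum norm, and has $v^*$ as its only fixed point. Moreover,
$$U_1^k-1=1-L_1^k=2^{1-k}B,\qquad U_0^k-1=1-L_0^k=(k+1)2^{1-k}B,$$
so the bounds converge monotonically to $v^*$, as [1] requires.

Run the algorithm from $\bar v^0=0$ with $\alpha_t^n=1/n$. The greedy first decision is $x=1$ whenever $\bar v_0^{n-1}(2)<\frac34$. It leads to $R_0^x=1$ and $R_1^x=2$. By induction, this happens in every iteration, and for all $n\ge1$,
$$\bar v_1^n=(1,1,1,0),\qquad\bar v_0^n=\big(1-\tfrac1n\big)\big(1,\tfrac12\big).$$
Level $1$ is an interior accumulation point at $t=0$, yet $\bar v_0^n(2)\to\frac12\ne v_0^*(2)$. Both (6) and (7) fail, and the first decision is never optimal.

The cause is that the sample slope at level $2$ reads $\bar v_1(4)$, which is never corrected. Here a shift of $v$ by $\eta$ changes $\hat G_1$ by exactly $2\gamma\eta$, so the condition $c<2\gamma$ in Proposition 1 is sharp.

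## VII. Conclusions

We proved the convergence theorem for the SPAR-MultiPeriod algorithm with local sample slopes, under the original stepsize conditions. Clipping carries convergence from one period to the preceding one, and inequality (10) handles the noise and the projection together. Optimality of the limiting decisions follows in a few lines, as do the deterministic bounds when $H$ preserves order. Locality holds in both applications of [1]. It can be replaced by the premises of the original argument, but it cannot simply be dropped.
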